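# Sharp Fixed-Time Robustness Guarantees for Approximately Trained Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Ordinary Differential Equations (Neural ODEs) can be trained toward fixed-time stability (FxTS) by penalizing violations of a Lyapunov condition. However, the robustness theorem of Luo, Zou, Li and Huang for this method needs the violation to vanish throughout the state space, and no Lipschitz vector field achieves this around its target. We remove this hypothesis. We compute the minimum of the integrated FxTS loss over all $L$-Lipschitz fields on $\mathbb R^n$. We then show that a field whose loss exceeds the minimum by a small amount $\Delta$ brings every adversarially perturbed trajectory into an explicit ball by an explicit deadline. As $L\to\infty$ and $L^n\Delta\to0$, the radius is optimal, including its leading constant, above the scale $L^{-\mu/2}$, where $\mu$ is the exponent parameter of the Lyapunov condition. For $\mu=2$ the optimal radius has order $(L^n\Delta)^{1/2}$ in every dimension $n\ge2$. For autonomous fields we also find the exact asymptotic loss threshold at which robustness fails.

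## 1. Introduction

Neural ODEs [1] make a prediction by integrating a learned vector field over a prescribed time interval. Their reliability depends on whether the hidden state reaches the correct region in that interval, even when the input has been perturbed.

Lyapunov theory supplies training objectives for this purpose. LyaNet [2] penalizes violations of an exponential decay condition, and FxTS-Net [3] penalizes violations of a fixed-time condition. Luo et al. [3] prove that zero loss gives fixed-time convergence (their Theorem 3.1). Their robustness result (their Theorem 3.2) bounds both the error caused by an input perturbation and the time after which that bound holds.

However, the robustness proof applies the Lyapunov condition pointwise, at all states that a perturbed trajectory may visit. Training controls only an average of the violation and does not make it zero. Approximate minimization was already named as a direction for future work in [2]. It is unavoidable in the fixed-time setting, because the condition is incompatible with Lipschitz continuity near the target.

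In this work, we determine how much worst-case robustness follows from approximately minimizing the averaged violation. Our contributions are as follows.

- We extend the convergence theorem of [3] to nonzero loss, and show that the loss on the clean trajectory gives no robustness beyond Grönwall's inequality (Theorem 3.1).
- We compute the exact minimum of the loss integrated over the state space (Proposition 3.1).
- Our main result is an explicit fixed-time robustness guarantee in terms of the excess over this minimum (Theorem 3.2). Its pointwise case contains the bound proved in [3], with a strictly shorter time.
- We construct matching examples. They give the exact settling time for minimizers, the leading constant of the worst-case error for approximate minimizers, and the asymptotic failure threshold for autonomous fields (Theorem 3.3).

## 2. Background and Related Work

### 2.1. Neural ODEs under Input Perturbations

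**Neural ODEs.** As in [2, 3], an input $x$ produces the output $\hat y_x(t)$ through
$$\dot h_x(t)=f(t,\phi(x),h_x(t)),\qquad \hat y_x(t)=\psi(h_x(t)),\qquad 0\le t\le1,$$
where $h_x(t)\in\mathbb R^n$ and $n\ge2$. Fix a data pair $(x,y)$ with target state $h^*$, and translate coordinates so that $h^*=0$.

Norms are Euclidean. We write $B_r$ for the closed ball of radius $r$ about $0$, $b_n$ for the volume of $B_1$, and $a_+=\max\{a,0\}$. As in [3], trajectories are assumed to stay in a bounded state space, which we take to be $H=B_D$. The initial state is any point of $H$.

**Assumption 2.1.** The field $f$ is integrable in $t$, $L_f$-Lipschitz in its second argument, and $L$-Lipschitz in $h$. The maps $\phi$ and $\psi$ have Lipschitz constants $L_\phi$ and $L_\psi$.

**Perturbations.** Write $f(t,h)$ for the field at the clean input. If $|\tilde x-x|\le\rho$, then $h=h_{\tilde x}$ satisfies
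$$\dot h=f(t,h)+d(t),\qquad |d(t)|\le\kappa:=L_fL_\phi\rho. \tag{1}$$
Conversely, every measurable $d$ with $|d|\le\kappa$ arises under Assumption 2.1. For $\rho>0$ and a unit vector $\nu$, take $\phi(x')=L_\phi x'$, $\tilde x=x+\rho\nu$ and
$$f(t,\xi,h)=f(t,h)+\frac{\langle \xi-\phi(x),\nu\rangle}{L_\phi\rho}\,d(t).$$
We therefore work with (1), and call its solutions in $H$ *perturbed trajectories*.

### 2.2. Lyapunov Conditions for Fixed-Time Stability

Fix $\alpha_1,\alpha_2>0$ and $\mu>1$. Following [3], put
$$V(h)=\tfrac12|h|^2,\qquad g(V)=\alpha_1V^{1+1/\mu}+\alpha_2V^{1-1/\mu}.$$
The FxTS condition is $\dot V\le-g(V)$; see [4]. It forces convergence by the time
$$T_0=\int_0^\infty\frac{dV}{g(V)}=\frac{\mu\pi}{2\sqrt{\alpha_1\alpha_2}}.$$
In terms of $r=|h|$ the condition reads $\dot r\le-w(r)$, where $g(r^2/2)=rw(r)$ and
$$w(r)=a_1r^{1+q}+a_2r^{1-q},\qquad q=\frac2\mu,\qquad a_1=2^{-1-1/\mu}\alpha_1,\qquad a_2=2^{-1+1/\mu}\alpha_2.$$

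**Definition 2.1 (Point-wise FxTS loss [3]).**
$$\mathcal V(t,h)=\big(\langle f(t,h),h\rangle+g(V(h))\big)_+ .$$

The proof of [3, Theorem 3.2] uses $\mathcal V=0$ on $[0,1]\times H$ to obtain $\dot V\le-g(V)+D\kappa$. For $\gamma>1$ and $g(v^\mu)=D\kappa$, it yields
$$|h_{\tilde x}(t)|\le R_1:=\sqrt2\,(\gamma v)^{\mu/2}\quad\text{for }t\ge T_1, \tag{2}$$
where $T_1$ is an explicit upper bound for $\int_{R_1}^\infty dr/(w(r)-D\kappa/r)$. The printed output estimate omits the square root needed to pass from $V$ to $|h|$, so we compare our results with (2).

### 2.3. Guarantees for Learned Stable Dynamics

For pointwise Lyapunov inequalities, Aldana-López et al. [5] found least upper bounds on settling times, and Chen and Sun [6] gave refined elementary estimates. Fixed-time input-to-state stability is developed in [7]. For Neural ODEs, FI-ODE [8] verifies a pointwise invariance condition, and the robustness margin in [9] assumes that a supremum loss is zero.

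The closest work on imperfect certificates measures the set on which the Lyapunov condition fails. Liu, Liberzon and Zharnitsky [10] treat autonomous nonvanishing fields with an upper bound on $\dot V$. A violation set of volume $\epsilon$ enlarges their limiting level of $V$ by $O(\epsilon^{1/n})$. Boffi et al. [11] assume incremental stability and, in a typical case, obtain a radius $O(\epsilon^{1/(2n)})$ from a violation probability $\epsilon$.

We borrow from these papers the observation that a violation at one point forces a violation on a ball. Our hypothesis is different, since it concerns the hinge loss used in training. It allows time dependence, spurious equilibria and adversarial inputs, and it requires no incremental stability.

## 3. Robustness Guarantees from Approximate Minimization

We proceed in two steps. Sections 3.1 and 3.2 identify a loss that can certify robustness and compute its minimum. Sections 3.3 and 3.4 convert the excess over that minimum into sharp guarantees.

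### 3.1. FxTS Loss along the Clean Trajectory

The loss in [3, Definition 3.2] is the data average $\mathcal L_{lyp}=\mathbb E\,\ell$ of
$$\ell=\int_0^1\mathcal V(t,h_x(t))\,dt .$$
The next theorem describes what it controls. The proof is in Appendix A.1.

**Theorem 3.1.**

1. For $T_0\le t\le1$ we have $V(h_x(t))\le\ell$, and hence $\mathbb E\,V(h_x(t))\le\mathcal L_{lyp}$.
2. Suppose that $|h(0)|+\kappa(e^L-1)/L\le D$. There is a field with $\ell=0$ and a perturbed trajectory such that $|h(t)|=\kappa(e^{Lt}-1)/L$ for $T_0\le t\le1$.

The error in the second statement equals the Grönwall bound. A better guarantee must use states away from the clean trajectory.

### 3.2. FxTS Loss over the State Space

**Definition 3.1 (State-space FxTS loss).**
$$\mathcal L(f)=\int_0^1\int_{B_{2D}}\mathcal V(t,h)\,dh\,dt .$$

Up to normalization, this is the FxTS version of the Monte Carlo objective of [2] with uniform sampling. A loss over states and times is also the stated goal in [3, Section 3.3]. We integrate over $B_{2D}$ to avoid boundary effects. Only the clean input enters $\mathcal L$.

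A Lipschitz bound can always be increased, so from now on we assume
$$L>L_0:=\max\Big\{\frac{w(2D)}{2D},\ \frac{20a_1(2D)^q}{1-|1-q|}\Big\}.$$
The function $w(r)/r$ is convex in $\log r$ and tends to infinity as $r\to0$. Hence there is a unique $r_L\in(0,2D)$ with $w(r_L)=Lr_L$. We have $w(r)>Lr$ on $(0,r_L)$ and $w(r)<Lr$ on $(r_L,2D]$. Moreover,
$$a_2r_L^{-q}\le L,\qquad r_L\sim(a_2/L)^{\mu/2}\quad(L\to\infty).$$
On $B_{2D}$ define
$$w_L(r)=\min\{w(r),Lr\},\qquad f_L(h)=-w_L(|h|)\frac h{|h|},\qquad f_L(0)=0.$$
Fields on $B_{2D}$ extend to $\mathbb R^n$ by nearest-point projection, with the same Lipschitz constant. The following proposition is proved in Appendix A.2.

**Proposition 3.1.** The minimum of $\mathcal L$ over $L$-Lipschitz fields is attained by $f_L$ and equals
$$\mathcal L_{\min}=\int_{B_{r_L}}|h|\big(w(|h|)-L|h|\big)\,dh>0 .$$
For any such field, the *excess loss* $\Delta=\mathcal L(f)-\mathcal L_{\min}$ satisfies
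$$\int_0^1\int_{B_{2D}\setminus B_{r_L}}\mathcal V(t,h)\,dh\,dt\le\Delta. \tag{3}$$
If $\Delta=0$, then $\langle f(t,h),h\rangle\le-|h|\,w_L(|h|)$ on $B_{2D}$ for almost every $t$.

The incompatibility of finite-time stability with Lipschitz continuity is classical [12]. Proposition 3.1 gives its exact cost. In all guarantees below, $\Delta$ may be replaced by an upper bound, such as $\mathcal L(f)$.

### 3.3. Adversarial Robustness

Let $F(r)=(w(r)-\kappa)_+$ be the inward speed that survives the perturbation. With $C_n=b_n(1+1/n)^n$, define
$$\tau(m)=\int_m^D\frac{dr}{F(r)},\qquad U(m,R)=C_n\int_m^R rF(r)^n\,dr,\qquad S(m)=\frac{b_n}{n+1}\min_{m\le r\le D}rF(r)^{n+1}.$$
For $0<m<D$, the time $\tau(m)$ is finite exactly when $F>0$ on $[m,D]$. We also set
$$m_L=5^{\mu/2}r_L,\qquad \Lambda(m)=L+2a_1D^q+2a_2m^{-q}.$$
For $m\ge m_L$ we have $\Lambda(m)\le3L/2$. If $L\to\infty$ and $m/r_L\to\infty$, then $\Lambda(m)/L\to1$.

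First, we bound the loss needed to move a trajectory outward or to delay it. The function $U$ plays the role of the quasipotential of Freidlin and Wentzell [13]. The proof is in Appendix A.3.

**Proposition 3.2.** Let $m_L\le m<R\le D$ and $\tau(m)<\infty$, and let $h$ be a perturbed trajectory.

1. If $|h(t_1)|\le m$ and $|h(t_2)|\ge R$ for some $t_1<t_2$, then $\Lambda(m)^n\Delta\ge U(m,R)$.
2. If $|h|\ge m$ on $[0,T]$, where $\tau(m)<T\le1$, then $\Lambda(m)^n\Delta\ge S(m)\,T\,(1-\tau(m)/T)^{n+1}$.

Second, we combine these costs to obtain the main result, proved in Appendix A.4.

**Theorem 3.2.** Let $0<R<D$ and $0<T\le1$. In each of the cases below, for every initial state and every $\tilde x$ with $|\tilde x-x|\le\rho$,
$$|h_{\tilde x}(t)-h^*|\le R\quad\text{and}\quad|\hat y_{\tilde x}(t)-\psi(h^*)|\le L_\psi R\qquad\text{for all }t\in[T,1]. \tag{4}$$

1. Either $\Delta=0$, or $\mathcal V$ vanishes for $R\le|h|\le D$; and
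$$T\ge\int_R^D\frac{dr}{(w_L(r)-\kappa)_+}. \tag{5}$$

2. For some $m\in[m_L,R)$ with $\tau(m)<T$,
$$\Lambda(m)^n\Delta<\min\Big\{U(m,R),\ S(m)\,T\Big(1-\frac{\tau(m)}T\Big)^{n+1}\Big\}. \tag{6}$$

3. The field is autonomous, $R\ge m_L$, $\tau(R)<\infty$, and for some $\vartheta\in(0,1)$,
$$\Lambda(R)^n\Delta\le\vartheta^{n+1}S(R),\qquad T\ge\tau(R)+\left(\frac{2\max_{[R,D]}F}{(1-\vartheta)L\min_{[R,D]}F}\right)^{\frac1{n+1}}.$$

**Comparison with [3].** The pointwise condition can hold on $\{R\le|h|\le D\}$ only if $R\ge r_L$ (see Appendix A.2). In that case the integral in (5) is $\tau(R)$. Since $D\kappa/r\ge\kappa$ for $r\le D$, we have $\tau(R_1)<T_1$ whenever $R_1<D$. Thus case 1 gives (2) strictly earlier.

Case 1 also permits smaller radii. For small $\kappa$, the radius in (2) has order $\kappa^{\mu/(2\mu-2)}$. In contrast, $\tau(R)$ is finite down to a radius of order $\kappa^{\mu/(\mu-2)}$ when $\mu>2$, and for every $R>0$ when $\mu\le2$. This gain comes from keeping the factor $|\nabla V|$ in the perturbation term, a standard device [14, Section 9.2]. The principal new content is in cases 2 and 3, which assume no pointwise condition, and in their optimality.

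**Robust error on a data distribution.** Suppose that $L,D,\kappa,m,R,T$ are common to all data pairs, and that the ball of radius $R$ about each target is classified correctly. By Markov's inequality, the probability that a successful attack of size $\rho$ exists is at most $\Lambda(m)^n\,\mathbb E\Delta$ divided by the right side of (6).

### 3.4. Optimality of the Guarantees

Fix $n,\mu,\alpha_1,\alpha_2,D$ and $T\in(0,1]$. For a loss tolerance $\varepsilon\ge0$, let $R^*$ be the supremum of $|h(t)|$ over $t\in[T,1]$, all $L$-Lipschitz fields with $\Delta\le\varepsilon$, and all their perturbed trajectories. This is the smallest radius that can be certified from $L$, $\kappa$ and $\varepsilon$. Define
$$\bar R=\max\{R\in[0,D]:\ U(0,R)\le L^n\varepsilon\}. \tag{7}$$
The three parts of the next theorem correspond to the three cases of Theorem 3.2. The proof is in Appendix A.5.

**Theorem 3.3.**

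1. If (5) fails, then the state bound in (4) fails for an autonomous field with $\Delta=0$.

2. Fix $\kappa_0\ge0$ with $\int_0^Ddr/(w(r)-\kappa_0)_+<T$. Along any sequence with $L\to\infty$, $\kappa\to\kappa_0$ and $L^n\varepsilon\to0$, we have $R^*=O(\bar R+r_L)$. If also $\bar R/r_L\to\infty$, then
$$R^*/\bar R\to1 .$$

3. Fix $R\in(0,D)$ and $\kappa$ with $\tau(R)<T$. Let $\Delta_L^{\rm aut}$ be the infimum of the excess losses of autonomous $L$-Lipschitz fields for which the state bound in (4) fails. Then
$$\lim_{L\to\infty}L^n\Delta_L^{\rm aut}=S(R).$$

When $\kappa_0=0$ and $T_0\le1$, part 2 applies with $T=T_0$, because $\int_0^Ddr/w<T_0$. The optimal radius is then reached by the deadline of the ideal unperturbed system.

## 4. Effects of the Parameters

Put
$$\mathcal E=L^n\varepsilon,\qquad \beta=n+2-\frac{2n}\mu .$$
Near zero, $rw(r)^n\sim a_2^nr^{\beta-1}$. In the setting of Theorem 3.3(2), evaluating (7) gives four regimes (see the end of Appendix A.5).

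| Range of $\mu$ | Radius $\bar R$ |
|---|---|
| $\mu>2$ | $\bar R\asymp\kappa^{\mu/(\mu-2)}+\mathcal E^{1/\beta}$ |
| $\mu=2$ | $\bar R\sim\big(2\mathcal E/(C_n(a_2-\kappa_0)^n)\big)^{1/2}$ |
| $\frac{2n}{n+2}<\mu<2$ | $\bar R\sim\big(\beta\mathcal E/(C_na_2^n)\big)^{1/\beta}$ |
| $1<\mu\le\frac{2n}{n+2}$ | $\bar R=0$, so that $R^*=O(L^{-\mu/2})$ |

For $\mu>2$ the exponent $1/\beta$ tends to zero as the dimension grows. For $\mu=2$, the value that performed best in the ablation study of [3], it equals $1/2$ in every dimension.

For $\mu=2$ and $\kappa<a_2$, all quantities are elementary. Here $F(r)=a_1r^2+a_2-\kappa$, and
$$U(m,R)=C_n\frac{F(R)^{n+1}-F(m)^{n+1}}{2a_1(n+1)},\qquad S(R)=\frac{b_nRF(R)^{n+1}}{n+1},\qquad \tau(0)<\frac{\pi}{2\sqrt{a_1(a_2-\kappa)}}.$$
For a small radius $R$, the tolerable scaled loss is therefore of order $R$ for autonomous fields, and of order $R^2$ for time-dependent fields.

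## 5. Conclusion

We have shown that approximately minimizing the state-space FxTS loss certifies worst-case robustness by a fixed deadline, and that the resulting bounds are optimal in the regimes of Theorem 3.3.

The results have three limitations. First, the required loss scales as $L^{-n}$, which is severe in high dimension, although Theorem 3.3 shows that this is unavoidable under Assumption 2.1. Second, optimality refers to the whole Lipschitz class, and a particular architecture may do better. Third, when $\varepsilon>0$ and $\bar R=O(r_L)$, we prove only the upper bound $O(r_L)$. Finding the exact error in that range, and analyzing the finite sampling scheme of [3], remain open.

## References

[1] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, NeurIPS, 2018.

[2] I. D. Jimenez Rodriguez, A. D. Ames, Y. Yue, LyaNet: A Lyapunov framework for training neural ODEs, ICML, 2022.

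[3] C. Luo, Y. Zou, W. Li, N. Huang, FxTS-Net: Fixed-time stable learning framework for Neural ODEs, arXiv:2411.09118.

[4] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012) 2106–2110.

[5] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, M. Defoort, Enhancing the settling time estimation of a class of fixed-time stable systems, Int. J. Robust Nonlinear Control 29 (2019) 4135–4148.

[6] J. Chen, W. Sun, Tighter settling-time bounds for fixed-time stable systems, Kybernetika 62 (2026) 546–559.

[7] F. Lopez-Ramirez, D. Efimov, A. Polyakov, W. Perruquetti, Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches, Systems Control Lett. 144 (2020) 104775.

[8] Y. Huang, I. D. Jimenez Rodriguez, H. Zhang, Y. Shi, Y. Yue, FI-ODE: Certifiably robust forward invariance in neural ODEs, arXiv:2210.16940.

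[9] C. Luo, Y. Zou, N. Huang, Learning aligned stability in Neural ODEs reconciling accuracy with robustness, arXiv:2509.21879.

[10] S. Liu, D. Liberzon, V. Zharnitsky, Almost Lyapunov functions for nonlinear systems, arXiv:1812.04474.

[11] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, V. Sindhwani, Learning stability certificates from data, arXiv:2008.05952.

[12] S. P. Bhat, D. S. Bernstein, Finite-time stability of continuous autonomous systems, SIAM J. Control Optim. 38 (2000) 751–766.

[13] M. I. Freidlin, A. D. Wentzell, Random Perturbations of Dynamical Systems, 3rd ed., Springer, 2012.

[14] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

## Appendix A. Theoretical Proofs

Along a trajectory we write $r(t)=|h(t)|$. This function is absolutely continuous, and differential inequalities are understood almost everywhere. The symbol $e$ denotes a unit vector, except in the exponentials $e^{Lt}$ and $e^L$.

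### A.1. Proof of Theorem 3.1

Let $W(t)=V(h_x(t))-\int_0^t\mathcal V(s,h_x(s))\,ds$. Then $W\le V$ and $\dot W\le-g(V)\le0$. Since $g$ is increasing, $\dot W\le-g(W)$ as long as $W>0$. Thus $W(t)\le0$ for $t\ge T_0$, which proves part 1.

For part 2, write $h(0)=s(0)e$ with $s(0)\ge0$. Let $\dot s=-w(s)$ until $s$ reaches $0$, which happens by time $T_0$, and let $s=0$ afterwards. The field
$$f(t,h)=\dot s(t)e+L(h-s(t)e)$$
has the clean trajectory $s(t)e$, so $\ell=0$. With $d=\kappa e$, the perturbed trajectory lies on the same ray and has norm $s(t)+\kappa(e^{Lt}-1)/L$. ∎

### A.2. Proof of Proposition 3.1

Lipschitz continuity gives
$$\mathcal V(t,h)\ge\langle f(t,0),h\rangle+|h|\big(w(|h|)-L|h|\big).$$
The first term is odd in $h$. In particular, $\mathcal V$ cannot vanish at both $h$ and $-h$ when $0<|h|<r_L$. Integrating over $B_{r_L}$ gives $\int_{B_{r_L}}\mathcal V(t,h)\,dh\ge\mathcal L_{\min}$ for every $t$. This proves the lower bound and (3).

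For $f_L$ we have $\mathcal V=|h|(w-w_L)$, so $\mathcal L(f_L)=\mathcal L_{\min}$. On $B_{r_L}$ the field is $-Lh$. Outside $B_{r_L}$, its Jacobian is symmetric with eigenvalues $-w(r)/r$ and $-w'(r)$. There $w(r)/r\le L$ and
$$|w'(r)|\le3a_1(2D)^q+|1-q|L\le L,$$
because $L>L_0$. Thus $f_L$ is $L$-Lipschitz.

Finally, let $\Delta=0$. By (3) and continuity in $h$, for almost every $t$ we have $\mathcal V(t,h)=0$ whenever $r_L\le|h|\le2D$. This is the claim in that region. For $r<r_L$,
$$\langle f(t,re),e\rangle\le\langle f(t,r_Le),e\rangle+L(r_L-r)\le-Lr_L+L(r_L-r)=-Lr .\qquad∎$$

### A.3. Proof of Proposition 3.2

Write $\Lambda=\Lambda(m)=(1+\sigma)L$. Since $a_1D^q\le L/20$ and $a_2m^{-q}\le L/5$, we have $\sigma\le1/2$. Also, $2w(r)\le\sigma Lr$ on $[m,D]$.

We first show that, at almost every time with $r=r(t)\ge m$, and for all $u\in[0,2w(r)]$,
$$\Lambda^n\int_{|k-h(t)|\le u/\Lambda}\mathcal V(t,k)\,dk\ \ge\ b_n\,r\,u^n\Big(\dot r+F(r)-\frac n{n+1}u\Big). \tag{A.1}$$

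The ball of integration has radius $u/\Lambda\le\sigma r\le r/2$. As $m>2r_L$, it lies in $B_{2D}\setminus B_{r_L}$, and its points satisfy $L|k|\le\Lambda r$. With $h=h(t)$, it follows that
$$\mathcal V(t,k)\ge\langle f(t,h),k\rangle-\Lambda r|k-h|+a_1|k|^{2+q}+a_2|k|^{2-q}.$$

We average this inequality over the ball. The mean of $k$ is $h$, and the mean of $|k-h|$ is $\frac n{n+1}\frac u\Lambda$. For $p>0$ and $n\ge2$, the Laplacian of $|k|^p$ is $p(p+n-2)|k|^{p-2}\ge0$, so the mean of $|k|^p$ is at least $r^p$. The mean of $\mathcal V$ is therefore at least
$$\langle f(t,h),h\rangle+rw(r)-\frac n{n+1}ru .$$
By (1), $\langle f(t,h),h\rangle\ge r\dot r-\kappa r$, and $w-\kappa=F$ on $[m,D]$. Multiplying by the volume $b_n(u/\Lambda)^n$ proves (A.1).

By (3), the time integral of the left side of (A.1) is at most $\Lambda^n\Delta$, for any admissible measurable choice of $u$.

*Part 1.* By shrinking $[t_1,t_2]$, we may assume that $r(t_1)=m$, $r(t_2)=R$, and $r\ge m$ in between. Take $u=(1+1/n)F(r)$. The right side of (A.1) becomes $C_nrF(r)^n\dot r$, whose integral is $U(m,R)$.

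*Part 2.* Put $M=\min_{[m,D]}rF(r)^{n+1}$ and $\eta=1-\tau(m)/T$. Take
$$u=\eta\Big(\frac M{rF(r)}\Big)^{1/n}\le\eta F(r).$$
The right side of (A.1) is then at least $b_n\eta^nM\big(\dot r/F(r)+1-\frac n{n+1}\eta\big)$. Since $\int_0^T\dot r/F(r)\,dt\ge-\tau(m)$, we obtain
$$\Lambda^n\Delta\ge b_n\eta^nM\Big(T-\tau(m)-\frac n{n+1}\eta T\Big)=S(m)\,T\,\eta^{n+1}.\qquad∎$$

### A.4. Proof of Theorem 3.2

It suffices to bound the state, since $\psi$ is $L_\psi$-Lipschitz.

*Case 1.* By Proposition 3.1 or by the pointwise hypothesis, $\dot r\le\kappa-w_L(r)$ whenever $r\ge R$. The integral in (5) is finite, so $w_L>\kappa$ on $[R,D]$. If $r(t)>R$, it follows that $r>R$ on $[0,t]$ and
$$t\le\int_{r(t)}^{r(0)}\frac{dr}{w_L(r)-\kappa}<T .$$

*Case 2.* By Proposition 3.2(2), $r(t_1)<m$ for some $t_1\le T$. By Proposition 3.2(1), $r(t)<R$ for all $t\ge t_1$.

*Case 3.* Use (A.1) with $m=R$. At times when $r\ge R$, put $z=(\dot r+F(r))_+$ and $u=\min\{z,F(r)\}$. Then
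$$\Lambda^n\int_{|k-h(t)|\le u/\Lambda}\mathcal V(k)\,dk\ \ge\ \frac{b_n}{n+1}ru^{n+1}\ \ge\ S(R)\Big(\frac u{F(r)}\Big)^{n+1}. \tag{A.2}$$
Since $\mathcal V$ is independent of time, (3) bounds the left side by $\Lambda^n\Delta\le\vartheta^{n+1}S(R)$. Hence $u\le\vartheta F(r)$. This forces $u=z$ and $\dot r\le-(1-\vartheta)F(r)$.

Suppose that $r(t_*)>R$ for some $t_*\le1$. Then $r>R$ on $[0,t_*]$. A given point $k$ lies in the ball of (A.2) only when $\big|r(t)-|k|\big|\le\max_{[R,D]}F/L$. By the bound on $\dot r$, such times in $[0,t_*]$ have measure at most
$$J=\frac{2\max_{[R,D]}F}{(1-\vartheta)L\min_{[R,D]}F}.$$
Integrating (A.2) and applying Fubini's theorem gives
$$\int_0^{t_*}(z/F)^{n+1}dt\le J\Lambda^n\Delta/S(R)\le J .$$
By Hölder's inequality,
$$t_*=\int_0^{t_*}\frac{\dot r+F}F\,dt+\int_{r(t_*)}^{r(0)}\frac{dr}F<J^{1/(n+1)}+\tau(R)\le T .\qquad∎$$

### A.5. Proof of Theorem 3.3

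The examples add a small cone to the minimizer $f_L$.

**Lemma A.1.** Let $2r_L\le m\le s\le D$. Suppose that
$$L':=L-3\max_{m/2\le r\le2D}\frac{w(r)}r>0,\qquad 0\le u\le L's/2 .$$
Then the field $f_L(h)+(u-L'|h-se|)_+\,e$ is $L$-Lipschitz, and it satisfies
$$\int_{B_{2D}}\mathcal V\,dh=\mathcal L_{\min}+\frac{b_n\,s\,u^{n+1}}{(n+1)(L')^n}.$$

*Proof.* The cone is supported in $|h-se|\le s/2$, where $|h|\ge m/2\ge r_L$. Since $|w'(r)|\le3w(r)/r$, the Jacobian of $f_L$ has norm at most $L-L'$ there. The sum therefore has Jacobian norm at most $L$ almost everywhere on the convex set $B_{2D}$.

On the support of the cone, $\mathcal V=(u-L'|h-se|)_+\langle e,h\rangle$, whereas $f_L$ has no loss there. By symmetry, $\langle e,h\rangle$ may be replaced by $s$ in the integral. The cone itself has integral $b_nu^{n+1}/((n+1)(L')^n)$. ∎

**Part 1.** Take $f=f_L$, $h(0)=De$ and $d=\min\{\kappa,w(D)\}e$. If $\kappa\ge w(D)$, the trajectory is constant. Otherwise $\dot r=\kappa-w_L(r)$, and the time needed to reach $R$ is exactly the integral in (5), possibly infinite.

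**Part 3.** For each $\vartheta<1$ and all large $L$, Theorem 3.2(3) gives $\Lambda(R)^n\Delta_L^{\rm aut}\ge\vartheta^{n+1}S(R)$. Thus $\liminf L^n\Delta_L^{\rm aut}\ge S(R)$.

Conversely, fix $s\in(R,D)$. For large $L$, apply Lemma A.1 with $m=R$ and $u=F(s)$. With $d=\kappa e$, the point $se$ is an equilibrium of (1), so the state bound fails. Since $L'/L\to1$,
$$\limsup L^n\Delta_L^{\rm aut}\le\frac{b_n}{n+1}sF(s)^{n+1}.$$
Taking the infimum over $s$ proves part 3.

**Part 2.** All estimates below hold sufficiently far along the sequence. Positive constants $c,C$ depend only on the fixed data and on any displayed subscript.

*Step 1: preliminary estimates.* If $\mu>2$, then $w$ increases from $0$, so the hypothesis forces $\kappa_0=0$. In this case put $r_\kappa=w^{-1}(\kappa)$, which tends to $0$.

If $\mu\le2$, put $r_\kappa=0$. Here the hypothesis forces $\kappa_0<\inf_{(0,D]}w$. Indeed, the infimum is attained at a point where $w$ is smooth (at $r=0$ when $\mu=2$), so the integral would otherwise diverge.

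In both cases $F=0$ on $(0,r_\kappa]$, and for every fixed $\zeta>0$,
$$c_\zeta w(r)\le F(r)\le w(r)\qquad\text{for }(1+\zeta)r_\kappa\le r\le D,\ r>0. \tag{A.3}$$
For $\mu>2$ this follows because $w(r)/r^{1-q}$ is increasing, which gives $w(r)\ge(1+\zeta)^{1-q}\kappa$.

On $(0,D]$ we have $rw^n\asymp r^{\beta-1}$ and $rw^{n+1}\asymp r^{\beta-q}$. Consequently,
$$U(a,b)\le C\int_a^br^{\beta-1}dr,\qquad U(a,(1+\zeta)a)\ge c_\zeta a^\beta . \tag{A.4}$$
The second bound holds for $a>0$ with $r_\kappa\le a\le D/(1+\zeta)$, by applying (A.3) on the outer half of the interval.

If $\beta\le0$, then $U(0,R)=\infty$ for all $R>0$, so $\bar R=0$. If $\beta>0$, then $U(0,\cdot)$ is continuous and stays bounded away from zero at each fixed $R>0$. Hence
$$r_\kappa\le\bar R\to0,\qquad \mathcal E=U(0,\bar R)\le C\bar R^\beta. \tag{A.5}$$

*Step 2: upper bounds.* Suppose that $m\to0$ and that, for a fixed $\eta>0$,
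$$m\ge\max\{m_L,\ (1+\eta)r_\kappa,\ \eta\bar R\}.$$
By (A.3) and dominated convergence, $\tau(m)\to\int_0^Ddr/(w-\kappa_0)<T$. Also $S(m)\ge c_\eta\min\{1,m^{\beta-q}\}$. It follows that $\mathcal E=o(S(m))$, by (A.5) when $\beta>0$ and by $\mathcal E\to0$ when $\beta\le0$. The second requirement in (6) therefore holds, and for $m<R<D$,
$$\Lambda(m)^n\varepsilon<U(m,R)\quad\Longrightarrow\quad R^*\le R. \tag{A.6}$$

First take $m=\max\{2\bar R,m_L\}$ and $R=Am$ with a constant $A>1$. Then
$$U(m,Am)\ge c\,m^\beta\int_1^Ar^{\beta-1}dr,\qquad \Lambda(m)^n\varepsilon\le(3/2)^n\mathcal E .$$
If $\beta>0$, then (A.5) shows that (A.6) applies for large $A$. If $\beta\le0$, it applies with $A=2$. Thus $R^*=O(\bar R+r_L)$.

From now on assume $\bar R/r_L\to\infty$, so that $\beta>0$. Fix $0<\eta<\zeta<1$, and take $m=r_\kappa+\eta\bar R$ and $R=(1+\zeta)\bar R$. By (A.4),
$$U(0,m)\le C(m^\beta-r_\kappa^\beta)\le C\eta^{\min\{1,\beta\}}\bar R^\beta .$$
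Therefore
$$U(m,R)=\mathcal E+U(\bar R,R)-U(0,m)\ge\mathcal E+\big(c_\zeta-C\eta^{\min\{1,\beta\}}\big)\bar R^\beta .$$
Choose $\eta$ so small that the last coefficient is positive. Since $\Lambda(m)/L\to1$, (A.5) gives $\Lambda(m)^n\varepsilon=\mathcal E+o(\bar R^\beta)$. By (A.6), $\limsup R^*/\bar R\le1+\zeta$.

*Step 3: lower bound.* Fix $\zeta\in(0,1)$ and put $R=\bar R/(1+\zeta)$. Take any initial state and write it as $|h(0)|e$.

Suppose first that $r_\kappa\ge R$, so that $\mu>2$ and $\kappa>0$. Use $f_L$ with $d=\kappa e$. The trajectory stays on the segment from $0$ to $De$. Whenever $r\le R/(1+\zeta)$,
$$\dot r\ge\kappa-w(r)\ge\big(1-(1+\zeta)^{q-1}\big)\kappa .$$
Since $R/\kappa\le r_\kappa/w(r_\kappa)\le r_\kappa^q/a_2\to0$, we obtain $r(1)\ge R/(1+\zeta)$.

Suppose now that $r_\kappa<R$. By (A.4) and (A.5),
$$U(0,R)\le\mathcal E-c_\zeta\bar R^\beta. \tag{A.7}$$
We construct a field with $\Delta\le\varepsilon$ and a perturbed trajectory $s(t)e$ with $s(1)=R$. Put
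$$m=r_L(\bar R/r_L)^{\beta/(2n+4)}.$$
Since $0<\beta<n+2$, we have $m/r_L\to\infty$ and $m/\bar R\to0$. Since $L\asymp r_L^{-q}$,
$$L^nm^{n+2}\asymp r_L^\beta(\bar R/r_L)^{\beta/2}=o(\bar R^\beta). \tag{A.8}$$
Fix $\eta\in(0,1/2)$ and define
$$t_2=1-\int_m^R\frac{ds}{F(s)/n+\eta w(s)},\qquad t_1=t_2-\frac2L .$$
Both times tend to $1$, because $1/w$ is integrable and $R\to0$. The construction has three stages.

(a) On $[0,t_1]$ use $f_L$ and $d=0$. This contributes no excess loss. Since $\int_0^Ddr/w<T\le1$, we have $0\le s(t_1)\le r_L$.

(b) On $[t_1,t_2]$ let $s$ increase linearly to $m$. Put $d=0$ and $u=\dot s+w_{L/2}(s)\le Lm$, and use the field
$$f_{L/2}(h)+\big(u-\tfrac L2|h-se|\big)_+e .$$
It is $L$-Lipschitz and has $s(t)e$ as a trajectory. It equals $f_L$ outside $B_{3m}$, because $r_{L/2}=O(r_L)$ and the cone has radius at most $2m$. Inside $B_{3m}$ it differs from $f_L$ by at most $3Lm$, so $\mathcal V$ changes by at most $9Lm^2$. The excess loss of this stage is at most $18\cdot3^nb_nm^{n+2}$.

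(c) On $[t_2,1]$ put
$$\dot s=\frac{F(s)}n+\eta w(s),\qquad u=\Big(1+\frac1n\Big)F(s)+\eta w(s),\qquad d=\min\{\kappa,w(s)\}\,e,$$
and use the field of Lemma A.1. The lemma applies because $u\le2w(s)$ and $\max_{[m/2,2D]}w(r)/r=o(L)$, which also gives $L'/L\to1$. The perturbed velocity at $se$ is $(u-F(s))e=\dot se$. Thus $s(t)e$ is a perturbed trajectory, and $s(1)=R$. Since $u\le(n+1)\dot s$, the excess loss of this stage is at most
$$\frac{b_n}{(L')^n}\int_m^Rs\,u^n\,ds\le\frac{U(0,R)+C\eta\bar R^\beta}{(L')^n}.$$
Here we used $u^n\le(1+1/n)^nF^n+n2^{n-1}\eta w^n$.

Adding the three stages and using (A.5) and (A.8) gives
$$L^n\Delta\le U(0,R)+C\eta\bar R^\beta+o(\bar R^\beta).$$
By (A.7), this is at most $\mathcal E$ when $\eta$ is small enough. Hence $R^*\ge R$.

In both cases $R^*\ge\bar R/(1+\zeta)^2$. Letting $\zeta\to0$ in Steps 2 and 3 proves part 2. ∎

**The rates in Section 4.** For $\mu>2$ we have $r_\kappa\asymp\kappa^{\mu/(\mu-2)}$, and (A.5) gives $\bar R\ge c(r_\kappa+\mathcal E^{1/\beta})$. Conversely, either $\bar R\le2r_\kappa$, or (A.4) gives $\mathcal E\ge U(\bar R/2,\bar R)\ge c\bar R^\beta$. This proves the first row of the table.

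The next two rows follow from $\mathcal E=U(0,\bar R)$. Indeed, as $r\to0$ and $\kappa\to\kappa_0$, we have $F(r)\to a_2-\kappa_0$ when $\mu=2$, and $F(r)\sim a_2r^{1-q}$ when $\mu<2$. The last row is the case $\beta\le0$.
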